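# The spectral density of the configuration model and the optimal accuracy of the Wigner semicircle law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectra of unweighted regular and Poisson random networks of mean degree $c$ deviate from the Wigner semicircle law at order $1/c$. We determine how far this error can be reduced by choosing the degree distribution. For the unweighted configuration model in the limit of infinitely many nodes, the smallest Kolmogorov distance to the semicircle law of the same variance, over all degree distributions, is $(1+o(1))/(24\pi c^3)$ as $c\to\infty$. The optimal networks are not regular: asymptotically, half of the nodes have degree near $c$, and a quarter have degree near each of $c\pm\sqrt c$. For independent weights $J$ with a fixed distribution and all moments finite, the optimal order is $c^{-3}$, $c^{-2}$ or $c^{-1}$, according to whether $\langle J^4\rangle/\langle J^2\rangle^2$ lies in $[1,4-2\sqrt2]$, $(4-2\sqrt2,2]$ or $(2,\infty)$. Except at the two thresholds, we also obtain the exact prefactor and the limiting shape of the optimal degree distributions.

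## I. Introduction

Random matrix theory is often used as a mean-field description of highly connected networks. Its basic prediction is that the eigenvalues of the rescaled adjacency matrix follow the Wigner semicircle law. The configuration model is a natural place to test this prediction, because its degree distribution can be varied at a fixed mean degree $c$.

Dembo, Lubetzky and Zhang [1] and Metz and Silva [2] showed that degree fluctuations of order $c$ can destroy the semicircle law in the dense limit $c\to\infty$. Metz and Silva also computed the kurtosis of the spectral density at finite $c$. For degrees of variance $\sigma^2$ and weights $J$, their formula can be written as

$$2+\frac{2\sigma^2-(2-\theta)c}{c^2},\qquad \theta=\frac{\langle J^4\rangle}{\langle J^2\rangle^2}.\tag{1}$$

They used it to classify the effect of strong fluctuations. Equation (1) also has a consequence in the opposite direction. When $\theta<2$, the semicircle value $2$ is reached at a *positive* variance. One may therefore ask how many corrections to the semicircle law can be cancelled by degree fluctuations, and how accurate the law can become.

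Expansions in $1/c$ go back to Rodgers and Bray [3], and the moments of Poisson graphs are known to high order [4,5]. Two works are closest to our question. Enriquez and Ménard [6] found the first correction to every moment of the unweighted configuration model with concentrated degrees, and their expression vanishes when $\sigma^2\sim c/2$. Goldmakher, Khoury, Miller and Ninsuwan [7] asked which weights give a regular graph a semicircular spectrum. They found weights, with $\theta=2$, for which the moments deviate by $O(c^{-2})$, and they showed that the eighth moment does deviate at this order. Both works concern moments of restricted families of networks. We know of no earlier rate faster than $c^{-2}$ for this model, and of no lower bound covering all degree distributions.

In this work we solve the optimization problem for the Kolmogorov distance, taking the number of nodes to infinity before $c$ and keeping the weight distribution fixed. Each even moment of the spectrum involves one new moment of the degrees, so formally all corrections can be cancelled. However, the required degree moments eventually violate positivity. For unweighted networks this first happens at the twelfth spectral moment, which leads to the optimal error $1/(24\pi c^3)$. For weights with all moments finite there are three classes, determined by $\theta$ alone. The lower bound assumes nothing about the degree distribution apart from its mean.

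The next section defines the model and states the theorem. Section III computes the free cumulants of the spectral density, and Section IV proves the lower bound. Section V converts information on cumulants into a uniform estimate of the eigenvalue distribution, which we use in Section VI to construct optimal networks. Section VII contains some final remarks.

## II. The configuration model and the distance to the semicircle law

Let $p=(p_k)_{k\ge0}$ be a degree distribution with mean $c$, and let $K$ have distribution $p$. We give $N$ nodes independent degrees drawn from $p$, match the stubs uniformly, and erase self-edges and repeated edges. The adjacency matrix has entries $A_{ij}=J_{ij}/\sqrt c$ on the edges and zero elsewhere. The weights $J_{ij}=J_{ji}$ are independent copies of a real variable $J$. Throughout the paper, the distribution of $J$ does not depend on $c$ and has all moments finite. We normalize it by $\langle J^2\rangle=1$, so that $\theta=\langle J^4\rangle\ge1$.

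We use the following standard facts [8,9]. As $N\to\infty$, the network converges locally to a weighted random tree. Its root has $K$ children, and every other node has an independent number $\hat K$ of children, with $\Pr(\hat K=k-1)=kp_k/c$. The adjacency operator of the tree is almost surely essentially self-adjoint. The empirical spectral measure converges weakly, in probability, to $\rho_p=\langle\rho_o\rangle$, where $\rho_o$ is the spectral measure at the root. Spectral measures of trees are symmetric about zero.

For $\operatorname{Im}z>0$, the resolvent $G_0=\int(z-\lambda)^{-1}d\rho_o$ satisfies the cavity equations

$$G_0=\Big(z-\frac1c\sum_{i=1}^{K}J_i^2G_i\Big)^{-1},\qquad G=\Big(z-\frac1c\sum_{i=1}^{\hat K}J_i^2G_i\Big)^{-1}.\tag{2}$$

Here $G$ is the resolvent at the root of a branch, the $G_i$ are copies of $G$, and the variables on each right-hand side are independent. We write $m=\langle G_0\rangle$.

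We also use the rank inequality, passed to the limit $N\to\infty$. If a local rule selects a fraction $\nu$ of the nodes and all their edges are removed, the distribution function of the eigenvalues changes by at most $2\nu$.

Let $\rho_{\rm w}$ be the semicircle law, with density $\sqrt{4-\lambda^2}/2\pi$. Define

$$d(\rho)=\sup_\lambda\big|\rho(-\infty,\lambda]-\rho_{\rm w}(-\infty,\lambda]\big|,\qquad \Delta(c)=\inf_p d(\rho_p),$$

where the infimum runs over all degree distributions with mean $c$. Set

$$\theta_*=4-2\sqrt2,\qquad S=\theta/2,\qquad s=1-\theta/2 .$$

| Weights | $n$ | $\Lambda$ | Values of $\xi^*$ |
|---|---|---|---|
| $1\le\theta\le\theta_*$ | 3 | $2(S^4/s+9sS^2-6s^3-2S^3)$ | $0,\ \pm\sqrt{3s-S^2/s}$ |
| $\theta_*<\theta\le2$ | 2 | $2S^2-4s^2$ | $\pm\sqrt s$ |
| $\theta>2$ | 1 | $\theta-2$ | $0$ |

*Table I. The exponent $n$, the constant $\Lambda$ and the optimal degree fluctuation $\xi^*$. The variable $\xi^*$ is symmetric, and it has variance $s$ in the first two rows.*

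**Theorem.** *Under the above assumptions on $J$, the following statements hold as $c\to\infty$.*

*(a) For every $\theta$,*
$$\liminf c^n\Delta(c)\ge\frac{\Lambda}{4\pi n}>0 .$$
*If a family of degree distributions satisfies $c^nd(\rho_p)\to\Lambda/(4\pi n)$, then $(K-c)/\sqrt c$ converges in distribution to $\xi^*$.*

*(b) If $\theta\notin\{\theta_*,2\}$, then $c^n\Delta(c)\to\Lambda/(4\pi n)$. This limit is attained by networks with $2n$ distinct degrees, whose spectral moments of order less than $4n$ equal those of $\rho_{\rm w}$.*

*(c) If $\theta\in\{\theta_*,2\}$, then $\Delta(c)=O(c^{-n})$.*

For unweighted networks, $n=3$ and $\Lambda=1/2$, so

$$\Delta(c)\sim\frac1{24\pi c^3},$$

and $\xi^*$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Uniform weights on a symmetric interval have $\theta=9/5$ and belong to the second class. Centered Gaussian weights have $\theta=3$, and for them $\Delta(c)\sim1/(4\pi c)$.

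From now on we write $\varepsilon=c^{-n}$.

## III. The free cumulants of the eigenvalue distribution

In this section $p$ has all moments finite, and resolvents are treated as formal series in $1/z$. The free cumulants $r_k$ of a measure with Cauchy transform $m$ are defined by $zm-1=\sum_kr_km^k$. Each $r_k$ is the $k$th moment plus a polynomial in the lower moments. For $\rho_p$, the odd cumulants vanish and $r_2=1$. Hence

$$\mathcal E\equiv zm-1-m^2=\sum_{j\ge2}r_{2j}m^{2j}.\tag{3}$$

The semicircle law corresponds to $\mathcal E=0$.

### A. Dependence on the degree distribution

Put
$$h=c^{-1/2},\qquad \xi=h(K-c),\qquad \xi_k=\langle\xi^k\rangle,\qquad x_k=h^k\xi_k .$$
Let $\kappa_k$ be the ordinary cumulants of $\xi$, and let $w=\kappa_2+\theta-1$. We assign *order* $2$ to $h^2$ and order $k$ to $x_k$, and we add orders in products.

**Lemma 1.** *For each $j\ge2$ there is a polynomial $R_j(h;\xi_2,\dots,\xi_j)$, depending only on the distribution of $J$, such that $r_{2j}=h^jR_j$. It has the following properties.*

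*(i) The difference $r_{2j}-2x_j$ is a polynomial in $h^2,x_2,\dots,x_{j-1}$, all of whose monomials have order at least $j$.*

*(ii) The polynomials $R_j^0=R_j|_{h=0}$ satisfy*

$$\begin{aligned}
R_2^0&=2w-\theta,\qquad R_3^0=2\kappa_3,\qquad R_4^0=2(\kappa_4+w^2),\\
R_5^0&=2(\kappa_5+5w\kappa_3),\\
R_6^0&=2(\kappa_6+9w\kappa_4+7\kappa_3^2+4w^3)+3\theta w^2 .
\end{aligned}\tag{4}$$

*Proof.* We first count closed walks of length $2j$ from the root. Consider a walk shape spanning a tree with $e$ edges and degrees $k_v$. Its contribution to the $2j$th moment is a product of moments of $J$, multiplied by

$$h^{2(j-e)}\prod_vf_{k_v},\qquad f_k=\Big\langle\prod_{i=0}^{k-1}(1+h\xi-ih^2)\Big\rangle .$$

Only two shapes contain $f_j$: the star with $j$ edges, started at its center or at a leaf. Thus $r_{2j}-2x_j$ is a polynomial in $h^2,x_2,\dots,x_{j-1}$. In particular,

$$r_4=h^2(2\xi_2+\theta-2),\tag{5}$$

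which is Eq. (1).

To extract the factor $h^j$, we use Eq. (2). Define
$$a=\langle G\rangle,\qquad b=\frac1{z-a},\qquad u=ab,\qquad t=hu,\qquad v_k=\langle(G/a)^k\rangle,$$
$$Y=h\Big(\sum_{i=1}^KJ_i^2G_i/a-c\Big),$$
and define $\hat Y$ in the same way with $\hat K$ in place of $K$. Then $G_0=b/(1-tY)$ and $G=b/(1-t\hat Y)$. Consequently $a=b\alpha$ and $m=b\beta$, where

$$\alpha=\langle(1-t\hat Y)^{-1}\rangle,\qquad\beta=\langle(1-tY)^{-1}\rangle,\qquad v_k=\alpha^{-k}\langle(1-t\hat Y)^{-k}\rangle.\tag{6}$$

Since $t=hz^{-2}+O(z^{-4})$, we may use $t$ as the expansion variable.

Let $\gamma_k$ be the cumulants of $J^2G/a$, with $J$ and $G$ independent. They are polynomials in $v_2,\dots,v_k$, with $\gamma_1=1$ and $\gamma_2=\theta v_2-1$. Given $K$, the first cumulant of $Y$ is $\xi$, and the $k$th is $h^{k-2}(1+h\xi)\gamma_k$ for $k\ge2$. For $\hat Y$, we replace $\xi$ by $\xi-h$ in these expressions and weight the average over $K$ by $1+h\xi$. All moments of $Y$ and $\hat Y$ are therefore polynomials in $h$, the $\xi_k$ and the $v_k$.

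On the right-hand sides of Eq. (6), each $v_k$ is multiplied by a positive power of $t$. Iteration thus determines $\alpha,\beta,v_k$ uniquely as series $1+O(t)$, with coefficients in the ring $\mathcal R=\mathbb R[h,\xi_2,\xi_3,\dots]$.

From $zb=1+u$ and $b^2=u/\alpha$ we obtain

$$\mathcal E=\beta-1+\frac\beta\alpha\,u(\alpha-\beta),\qquad\tau\equiv hm^2=\frac{t\beta^2}\alpha.\tag{7}$$

It remains to remove the factor $u=t/h$. Average the identity $zG_0-1=c^{-1}\sum_iJ_i^2G_iG_0$, separating the $i$th branch from the others in $G_0$. With $J$, $G$ and a copy $G'$ of $G$ independent, this gives

$$zm-1=\Big\langle\frac{J^2GG'}{1-h^2J^2GG'}\Big\rangle=u\alpha+\Xi,\qquad\Xi=\sum_{k\ge2}h^{k-2}\langle J^{2k}\rangle v_k^2(t\alpha)^k.$$

Since $zm=(1+u)\beta$, it follows that $u(\alpha-\beta)=\beta-1-\Xi$. Both $\mathcal E$ and $\tau=t+O(t^2)$ are therefore series in $t$ over $\mathcal R$. Hence $\mathcal E=\sum_jR_j\tau^j$ with $R_j\in\mathcal R$, and Eq. (3) gives $r_{2j}=h^jR_j$.

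As $p$ varies, $(h,\xi_2,\dots,\xi_k)$ covers an open set for each $k$. Our two expressions for $r_{2j}$ thus agree as polynomials, which proves (i).

Now set $h=0$. The moments of $Y$ and $\hat Y$ coincide, so $\alpha=\beta$ and $\tau=t\beta$. Writing $y=v_2-1$, the cumulants of $Y$ become $0,\ w+\theta y,\ \kappa_3,\ \kappa_4,\dots$ By definition, the free cumulants $\varphi_k$ of $Y$ satisfy $\beta-1=\sum_k\varphi_k\tau^k$. Therefore

$$\mathcal E=2\sum_{k\ge2}\varphi_k\tau^k-\theta(1+y)^2\tau^2.\tag{8}$$

The relations between free and ordinary cumulants [10] give

$$\varphi_2=w+\theta y,\qquad\varphi_3=\kappa_3,\qquad\varphi_4=\kappa_4+\varphi_2^2,\qquad\varphi_5=\kappa_5+5\varphi_2\kappa_3,$$
$$\varphi_6=\kappa_6+9\varphi_2\kappa_4+7\kappa_3^2+4\varphi_2^3 .$$

Equation (6) gives $y=w\tau^2+O(\tau^3)$. The terms $y\tau^2$ cancel in Eq. (8). Through order $\tau^6$, the remaining terms containing $y$ are $-\theta y^2\tau^2+4\theta wy\tau^4$, and they contribute $3\theta w^2\tau^6$. This proves (ii). ∎

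As a check, unweighted Poisson graphs have $r_8\sim2c^{-2}$ and $r_{12}\sim11c^{-3}$ by Eq. (4), in agreement with the moments in [4].

### B. The three classes of weights

**Lemma 2.** *Among real random variables $\xi$ with mean zero, finite $2n$th moment, and $R_j^0=0$ for $2\le j<2n$, the minimum of $R_{2n}^0$ is $\Lambda>0$. The only minimizing distribution is that of $\xi^*$.*

*Proof.* For $n=1$, we have $R_2^0=2\xi_2+\theta-2$, and the claim is immediate.

For $n\ge2$, the conditions $R_2^0=R_3^0=0$ mean that $\xi_2=s$, $w=S$ and $\xi_3=0$. Since $\xi_4\ge s^2$,
$$R_4^0=2(\xi_4-3s^2+S^2)\ge2S^2-4s^2,$$
with equality only for $\xi=\pm\sqrt s$. For $\theta\le2$, the right-hand side is positive exactly when $\theta>\theta_*$. This settles $n=2$.

For $n=3$, the further conditions $R_4^0=R_5^0=0$ mean that $\xi_4=3s^2-S^2$ and $\xi_5=0$. Then $\kappa_4=-S^2$ and $\kappa_6=\xi_6+15sS^2-15s^3$, so
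$$R_6^0=2(\xi_6+15sS^2-15s^3-2S^3).$$
The Cauchy–Schwarz inequality $\xi_6\ge\xi_4^2/\xi_2$ gives $R_6^0\ge\Lambda$. Equality requires $\xi^2\in\{0,\xi_4/\xi_2\}$, which identifies $\xi^*$. This distribution exists because $\xi_4\ge\xi_2^2$ when $\theta\le\theta_*$. Finally, $S\ge s>0$ implies
$$\Lambda=\frac{2S^2(S-s)^2}s+4s(4S^2-3s^2)>0.\qquad∎$$

### C. Small perturbations of the semicircle law

Let $g$ be the Cauchy transform of $\rho_{\rm w}$. It satisfies $g+1/g=z$, and therefore

$$(m-g)(1/g-m)=zm-1-m^2.\tag{9}$$

With $\lambda=2\cos\phi$ and $0\le\phi\le\pi$, let $\mu_j$ be the signed measure $\cos(2j\phi)\,d\phi/\pi$ on $[-2,2]$. Its Cauchy transform is $g^{2j}/(1/g-g)$. Its distribution function is $-\sin(2j\phi)/(2\pi j)$, whose maximal modulus is $1/(2\pi j)$.

Let $T_k$ be the Chebyshev polynomials, normalized by $T_k(y+1/y)=y^k+y^{-k}$. Then $\int T_{2k}\,d\mu_j=\delta_{jk}$ for $j,k\ge1$.

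Moments are polynomials in the free cumulants. Linearizing Eq. (9) shows that their derivatives with respect to $r_{2j}$, at $\rho_{\rm w}$, are the moments of $\mu_j$. Thus, if each moment of a symmetric probability measure $\rho$ is within $O(\varepsilon)$ of its semicircle value, then

$$\int T_{2j}\,d(\rho-\rho_{\rm w})=r_{2j}+O(\varepsilon^2),\qquad j\ge2.\tag{10}$$

## IV. The lower bound for arbitrary degree distributions

We now prove part (a). Consider any sequence of degree distributions with $c\to\infty$ and $c^nd(\rho_p)\to D<\infty$. Their higher moments may be infinite, so we must remove the hubs before applying Section III.

### A. Removal of the hubs

We first show that, for large $c$,

$$\Pr(K>24c)\le8\,d(\rho_p).\tag{11}$$

At $z=2i$ all resolvents are purely imaginary, $|G|\le1/2$, and
$$|G_0|=\int\frac{2\,d\rho_o}{4+\lambda^2}=\frac1{2+\Sigma},\qquad\Sigma=\frac1c\sum_{i=1}^KJ_i^2|G_i| .$$
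The average $\langle|G_0|\rangle$ tends to its semicircle value $\sqrt2-1$. Jensen's inequality then gives $\langle|G|\rangle=\langle\Sigma\rangle\ge1/3$ for large $c$.

Given $K=k>24c$, the variable $\Sigma$ has mean at least $k/(3c)>8$ and variance at most $\theta k/(4c^2)$. By Chebyshev's inequality, $\Sigma>6$ with probability at least $1-36\theta/k\ge1/2$. On this event $|G_0|<1/8$, which forces $\rho_o([-2,2])<1/2$. Hence
$$\tfrac14\Pr(K>24c)\le\rho_p(|\lambda|>2)\le2\,d(\rho_p),$$
which is Eq. (11).

Fix $L\ge24$, and remove all edges at nodes of degree greater than $Lc$. Call the resulting averaged spectral measure $\rho^L$. By the rank inequality,
$$d(\rho^L)\le d(\rho_p)+2\Pr(K>Lc).$$

Put $q_L=\langle K\mathbf 1_{K\le Lc}\rangle/c$. The new root degree $K^L$ is zero if $K>Lc$, and is binomial with parameters $K,q_L$ otherwise. Its distribution $p^L$ has mean $cq_L^2$. A retained child has a binomial number of children with parameters $k-1,q_L$, where $k\le Lc$ has probability proportional to $kp_k$. This is precisely the distribution of $\hat K$ associated with $p^L$. Therefore $\rho^L$ is $\rho_{p^L}$ dilated by $q_L$.

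Each moment of $\rho^L$ is bounded in $c$. Indeed, there are at most $(4Lc)^j$ closed walks of length $2j$ from the root, each with mean weight at most $\langle J^{2j}\rangle c^{-j}$.

The tails of $\rho^L$ are also small. Since $J$ has all moments finite, the strength $c^{-1}\sum_jJ_{ij}^2$ of a node in the truncated tree exceeds $L+1$ with probability $O(c^{-k})$ for every $k$. Remove the edges at these nodes too. The remaining operator is $M+M^*$, where $M$ maps each node to the weighted sum of its children. The columns of $M$ are orthogonal, so $\|M\|^2\le L+1$. With $B=2\sqrt{L+1}$, the rank inequality gives $\rho^L(|\lambda|>B)=O(c^{-k})$ for every $k$.

Integration by parts, with the Cauchy–Schwarz inequality on the tails, now yields

$$\Big|\int P\,d(\rho^L-\rho_{\rm w})\Big|\le d(\rho^L)\int_{-B}^B|P'|\,d\lambda+o(\varepsilon)\tag{12}$$

for every fixed polynomial $P$.

Take $L=24$ and $P=\lambda^2$. The second moment of $\rho^L$ is $q_L^2$, so $1-q_{24}=O(\varepsilon)$. Consequently, with a constant $C$ independent of $L\ge24$,

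$$1-q_L\le C\varepsilon,\qquad\Pr(K>Lc)\le\frac{C\varepsilon}L,\qquad d(\rho^L)\le\Big(D+\frac{2C}L+o(1)\Big)\varepsilon.\tag{13}$$

### B. The limit of the degree fluctuations

In the rest of this section, $h,\xi,x_k$ and $r_{2j}$ refer to $p^L$. In particular, $h^{2n}\sim\varepsilon$.

By Eqs. (12) and (13), each moment of $\rho^L$ is within $O(\varepsilon)$ of its semicircle value. Since $q_L=1-O(\varepsilon)$, we have $r_{2j}=O(\varepsilon)$ for every $j\ge2$, and Eq. (10) holds for $\rho^L$ with these cumulants.

For $2\le j\le2n$, this means that $R_j=O(h^{2n-j})$. By Lemma 1(i), $R_j-2\xi_j$ involves only $h$ and lower moments. Induction shows that $\xi_2,\dots,\xi_{2n}$ are bounded. Pass to a subsequence along which $\xi$ converges in distribution to a variable $\zeta$. The moments of order below $2n$ converge, so $\zeta$ satisfies the constraints of Lemma 2.

Moreover, $K-K^L$ is nonnegative and has mean $c(1-q_L^2)=O(1)$. Thus $\zeta$ is also the limit of $(K-c)/\sqrt c$, and the same subsequence and limit serve for every $L$.

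The higher cumulants satisfy

$$r_{2j}=2x_j+o(\varepsilon),\qquad j>2n.\tag{14}$$

To see this, note that $h\xi$ is bounded, so $x_k=O(h^{\min(k,2n)})$. Each monomial in Lemma 1(i) has order greater than $2n$ and at least two factors. It is therefore $o(h^{2n})$.

### C. A test polynomial

Rare degrees may contribute to every cumulant in Eq. (14) at order $\varepsilon$. We choose a test function for which their total contribution is nonnegative.

Let $Q$ be an odd polynomial, nondecreasing on $\mathbb R$, with $Q(B_1)=1$ at $B_1=T_{4n}(B)$. Write
$$Q=\sum_{l\ \rm odd}\psi_lT_l,\qquad\psi(y)=\sum_{l\ \rm odd}\psi_ly^l,$$
so that $Q(y+1/y)=\psi(y)+\psi(1/y)$. We claim that

$$\psi(y)\ge0\quad\text{for all }y\ge0.\tag{15}$$

For $0\le y<1$, Poisson's formula reads
$$2\psi(y)=\frac1\pi\int_0^\pi\frac{(1-y^2)\,Q(2\cos\phi)}{1-2y\cos\phi+y^2}\,d\phi .$$
Pairing $\phi$ with $\pi-\phi$ shows that this is nonnegative, and it is at most $Q(2)$. For $y>1$, it follows that $\psi(y)=Q(y+1/y)-\psi(1/y)\ge Q(2)/2\ge0$. This proves Eq. (15).

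Take $P=Q\circ T_{4n}=\sum_l\psi_lT_{4nl}$. Equations (10) and (14) give
$$\int P\,d(\rho^L-\rho_{\rm w})=\psi_1h^{2n}(R_{2n}-2\xi_{2n})+2\big\langle\psi(h^{2n}\xi^{2n})\big\rangle+o(\varepsilon).$$
The difference $R_{2n}-2\xi_{2n}$ involves only moments that converge. The variables $h^{-2n}\psi(h^{2n}\xi^{2n})$ are nonnegative and converge in distribution to $\psi_1\zeta^{2n}$. Fatou's lemma therefore yields
$$\liminf\ \varepsilon^{-1}\int P\,d(\rho^L-\rho_{\rm w})\ge\psi_1R_{2n}^0(\zeta).$$

On $[-B,B]$, the polynomial $T_{4n}$ has $4n$ intervals of monotonicity, and $P$ varies by at most $2$ on each of them. By Eqs. (12) and (13),
$$8n\,(D+2C/L)\ge\psi_1R_{2n}^0(\zeta).$$

Finally, choose $Q'(y)$ proportional to $(1-y^2/B_1^2)^{2k}$. As $k\to\infty$, $Q$ converges boundedly to the sign function on $[-B_1,B_1]$, and
$$\psi_1=\frac1\pi\int_0^\pi Q(2\cos\phi)\cos\phi\,d\phi\longrightarrow\frac2\pi .$$
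Letting $k\to\infty$ and then $L\to\infty$, we conclude from Lemma 2 that
$$D\ge\frac{R_{2n}^0(\zeta)}{4\pi n}\ge\frac\Lambda{4\pi n}.$$
If $D=\Lambda/(4\pi n)$, every subsequential limit $\zeta$ has the distribution of $\xi^*$. This proves part (a).

## V. The spectral density close to the real axis

Agreement of finitely many moments does not by itself give a small Kolmogorov distance. The next lemma provides the missing estimate.

**Lemma 3.** *Let $n\in\{1,2,3\}$ and $\varepsilon=c^{-n}$. Suppose that every $\xi_k$ stays bounded as $c\to\infty$, and that $r_{2j}=O(\varepsilon)$ for $2\le j\le2n$. Then the distribution functions of $\rho_p$ and*
$$\rho_*=\rho_{\rm w}+\sum_{j=2}^{2n}r_{2j}\mu_j$$
*differ by $o(\varepsilon)$, uniformly on $\mathbb R$.*

In this lemma $n$ need not be the value in Table I. For instance, $n=1$ and Eq. (5) give $d(\rho_p)\sim1/(4\pi c)$ for both regular and Poisson unweighted graphs.

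The proof adapts three known tools: the multiscale argument for local laws [11], polynomial corrections to the self-consistent equation of sparse matrices [12], and smoothing by the Cauchy kernel [13]. We work in the domain
$$\mathcal D=\{z=\lambda+i\eta:\ |\lambda|\le5,\ c^{-4}\le\eta\le5\}.$$
An event is called *overwhelming* if it fails with probability $O(c^{-k})$ for every $k$, uniformly in $z$. Since resolvents are bounded by $c^4$ on $\mathcal D$, such failures contribute negligibly to all moments. The quantities $a,b,t,\alpha,\beta,v_k$ of Section III now denote complex numbers.

### A. A bound on the cavity resolvent

We show that $|G|\le10$ is overwhelming throughout $\mathcal D$. This is trivial for $\eta\ge1$. Suppose it holds for $\eta\ge\eta_0$, and take $z\in\mathcal D$ with $\eta\ge\eta_0c^{-1/10}$.

Every Cauchy transform of a probability measure satisfies $|\partial_\eta G|\le|G|/\eta$, so $\eta|G|$ is nondecreasing in $\eta$. Hence $|G|\le10c^{1/10}$ is overwhelming, and every $L^k$ norm of $G$ is $O(c^{1/10})$.

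Write $1/G=1/b-\Gamma$, where
$$\Gamma=\frac1c\sum_{i=1}^{\hat K}(J_i^2G_i-a)+a\Big(\frac{\hat K}c-1\Big).$$
The variable $h(\hat K-c)$ has bounded moments. By the Marcinkiewicz–Zygmund inequality, every $L^k$ norm of $\Gamma$ is $O(c^{-2/5})$. Thus $|\Gamma|\le c^{-1/3}$ is overwhelming.

It follows that $|b|=O(c^{1/10})$, and that $G-b=bG\Gamma=O(c^{-2/15})$ on an overwhelming event. Averaging gives $a=b+o(1)$, and therefore
$$b+1/b=b+z-a=z+o(1).$$
Since $|z|\le5\sqrt2$, we get $|b|\le9$ for large $c$. Hence $|G|\le10$ is overwhelming. Forty such steps cover $\mathcal D$.

### B. The self-consistent equation

We now have $|a|\asymp|b|\asymp1$ and $t=O(h)$ on $\mathcal D$. By the same moment inequality, $Y$ and $\hat Y$ have bounded absolute moments. The variables $(1-tY)^{-1}=G_0/b$ and $(1-t\hat Y)^{-1}=G/b$ also have bounded absolute moments, since they are bounded on an overwhelming event and are always $O(c^4)$.

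The remainder of the Taylor expansion of $(1-x)^{-k}$ through order $l$ is $x^{l+1}$ times a polynomial in $(1-x)^{-1}$. We may therefore expand the averages in Eq. (6) through $t^l$, with error $O(h^{l+1})$. The moments of $Y$ and $\hat Y$ are given by the same polynomials as in Section III.

Each $v_k$ on the right-hand sides of Eq. (6) is multiplied by $t$. Induction on $l$ thus shows that $\alpha,\beta,v_k$ agree with their formal series, truncated after $t^l$, up to $O(h^{l+1})$. By Eq. (7), the same holds for $h\mathcal E$ and $\tau$. Take $l=2n+1$, use the formal identity $\mathcal E=\sum_jR_j\tau^j$, and divide by $h$. We obtain

$$zm-1-m^2=\sum_{j=2}^{2n}r_{2j}m^{2j}+O(h^{2n+1})\tag{16}$$

uniformly on $\mathcal D$.

Since $m=b\beta$ is bounded, the right-hand side has modulus at most $\varepsilon_1=C\varepsilon$ for some constant $C$. Put $\omega=|1/g-g|=|z^2-4|^{1/2}$. The two factors in Eq. (9) sum to $1/g-g$. The larger has modulus at least $\omega/2$, so the smaller has modulus at most $2\varepsilon_1/\omega$.

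When $\omega^2>4\varepsilon_1$, the two moduli cannot be equal. At $\eta=5$ the smaller factor is $m-g$, and $\omega$ increases with $\eta$. By continuity along vertical lines, $m-g$ is the smaller factor wherever $\omega^2>4\varepsilon_1$. When $\omega^2\le4\varepsilon_1$, both moduli are at most $2\varepsilon_1/\omega+\omega\le6\varepsilon_1/\omega$. In all cases,

$$|m-g|\le6\varepsilon_1/\omega.\tag{17}$$

### C. The distribution function

Set $\eta=c^{-4}$, and let $m_*$ be the Cauchy transform of $\rho_*$. For each fixed $\lambda\in[-5,5]$ other than $\pm2$, Eqs. (9), (16) and (17) give $m-m_*=o(\varepsilon)$. We also have $|m-m_*|=O(\varepsilon|\lambda^2-4|^{-1/2})$. By dominated convergence,

$$\int_{-5}^5|m-m_*|(\lambda+i\eta)\,d\lambda=o(\varepsilon).\tag{18}$$

Let $F$ and $F_*$ be the distribution functions of $\rho_p$ and $\rho_*$, and put $H=F-F_*$. A superscript $\eta$ denotes convolution with the Cauchy density of width $\eta$. Symmetry gives $H^\eta(0)=0$, and $(H^\eta)'=-\pi^{-1}\operatorname{Im}(m-m_*)$. By Eq. (18), $H^\eta=o(\varepsilon)$ on $[-5,5]$.

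For $\lambda\ge5$, we have $F_*^\eta(\lambda)=1+O(\eta)$ and $F^\eta(5)\le F^\eta(\lambda)\le1$. The case $\lambda\le-5$ is symmetric. Hence $\|H^\eta\|_\infty=o(\varepsilon)$.

It remains to remove the smoothing. Over a distance $20\eta$, the function $F_*$ changes by $O(\eta+\varepsilon\sqrt\eta)=o(\varepsilon)$. Choose $\lambda_0$ with $|H(\lambda_0)|\ge0.9\|H\|_\infty$, and suppose that $H(\lambda_0)\ge0$. Since $F$ is nondecreasing, $H\ge0.9\|H\|_\infty-o(\varepsilon)$ on $[\lambda_0,\lambda_0+20\eta]$. The Cauchy density has mass greater than $0.9$ within $10\eta$ of its center, so
$$H^\eta(\lambda_0+10\eta)\ge0.7\|H\|_\infty-o(\varepsilon).$$
If $H(\lambda_0)<0$, we use the interval to the left of $\lambda_0$. Thus $\|H\|_\infty=o(\varepsilon)$, which proves Lemma 3. ∎

## VI. The optimal degree distributions

We return to the value of $n$ in Table I.

### A. Away from the thresholds

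Suppose that $\theta\notin\{\theta_*,2\}$. Then $\xi^*$ has exactly $n$ atoms. We split each of them in two, which leaves enough freedom to make the degrees integers.

For small $\delta>0$, let $\zeta_\delta=\zeta'+\delta\chi$, where $\chi$ is an independent uniform sign and $\zeta'$ is the following symmetric variable:

- For $n=1$, take $\zeta'=0$.
- For $n=2$, take $\zeta'=\pm\sqrt{s-\delta^2}$.
- For $n=3$, take the three-valued variable with variance $s-\delta^2$ and fourth cumulant $-S^2+2\delta^4$. It exists for small $\delta$ because $S^2<2s^2$.

Then $\zeta_\delta$ has $2n$ distinct atoms and the same moments as $\xi^*$ up to order $2n-1$. Moreover, $R_{2n}^0(\zeta_\delta)\to\Lambda$ as $\delta\to0$.

By Lemma 1(i), the equations $R_2=\dots=R_{2n-1}=0$ can be solved successively for $\xi_2,\dots,\xi_{2n-1}$. As $h\to0$, the solutions converge to the moments of $\xi^*$.

Move each atom of $\zeta_\delta$ to a nearest point of the lattice $h(\mathbb Z-c)$. Assign masses to these $2n$ points so that the moments of orders $0,\dots,2n-1$ equal $1,0,\xi_2,\dots,\xi_{2n-1}$. This is a Vandermonde system, whose solution converges to the masses of $\zeta_\delta$ as $c\to\infty$. For large $c$ the masses are therefore positive, and $K=c+\xi/h$ is a nonnegative integer with mean $c$.

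For this degree distribution,
$$r_4=\dots=r_{4n-2}=0,\qquad c^nr_{4n}\to R_{2n}^0(\zeta_\delta),$$
where the first condition is empty for $n=1$. All spectral moments of order less than $4n$ are thus exactly semicircular. Lemma 3 gives
$$c^nd(\rho_p)\to\frac{R_{2n}^0(\zeta_\delta)}{4\pi n}.$$
Letting $\delta\to0$ sufficiently slowly with $c$, and using part (a), proves part (b).

### B. The two thresholds

For $\theta=2$, let $K$ take values in $\{\lfloor c\rfloor,\lfloor c\rfloor+1\}$ with mean $c$. Then $\xi_k=O(h^k)$. Equations (4) and (5) show that $r_4,r_6,r_8=O(h^4)$, and Lemma 3 gives $d(\rho_p)=O(c^{-2})$.

For $\theta=\theta_*$, we have $3s^2-S^2=s^2$, so the required fourth moment takes its smallest possible value. The rounding of the degrees now needs more care.

By Lemma 1(i), reversing the signs of $h$ and of all odd $\xi_k$ multiplies $R_j$ by $(-1)^j$. In particular, $R_3=2\xi_3+hU(h^2,\xi_2)$ for some polynomial $U$.

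Let $Z$ be the two-valued variable with mean zero, variance $sc-\frac14$ and third moment $-cU(0,s)/2$. It satisfies $Z^2=\ell Z+sc-\frac14$, where $\ell=\langle Z^3\rangle/\langle Z^2\rangle=O(1)$. Hence
$$\langle Z^4\rangle=s^2c^2+O(c),\qquad\langle Z^5\rangle=O(c^2).$$

Write $c+Z=k+y$, with $k$ an integer and $|y|\le\frac12$. Given $Z$, let $K$ equal $k-1$, $k$ or $k+1$, with respective probabilities
$$\tfrac12(\tfrac12-y)^2,\qquad\tfrac34-y^2,\qquad\tfrac12(\tfrac12+y)^2 .$$
The rounding error $K-c-Z$ is bounded, with conditional mean zero and conditional variance exactly $\frac14$. Therefore $\xi$ is bounded and
$$\xi_2=s,\qquad\xi_3=-\tfrac h2U(0,s)+O(h^3),\qquad\xi_4=s^2+O(h^2),\qquad\xi_5=O(h).$$

It follows that $R_2=0$, $R_3=O(h^3)$ and $R_5=O(h)$. Since $R_4$ is even in $(h,\xi_3)$ and vanishes at $(h;\xi_2,\xi_3,\xi_4)=(0;s,0,s^2)$, we also have $R_4=O(h^2)$. Thus $r_4,\dots,r_{12}=O(h^6)$, and Lemma 3 gives $d(\rho_p)=O(c^{-3})$. This proves part (c) and completes the proof of the theorem.

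## VII. Final remarks

We have determined the best order of accuracy of the semicircle law in the configuration model, for fixed weight distributions with all moments finite. In unweighted networks, degree fluctuations of size $\sqrt c$ reduce the error from $1/(4\pi c)$ to $1/(24\pi c^3)$. The obstruction to further improvement is elementary. Cancelling one more correction would require $\xi_2=\frac12$, $\xi_4=\frac12$ and $\xi_6=\frac14$, which violates $\xi_4^2\le\xi_2\xi_6$.

The removal of hubs in Section IV is needed because the degree variance does not control $d(\rho_p)$. Fix $\gamma>1$, start from a family in Section VI, and give a fraction $c^{-\gamma-8}$ of the nodes the degree $\lceil c^{\gamma+4}\rceil$. The variance becomes asymptotic to $c^\gamma$, while the mean changes by $O(c^{-4})$. Removing these nodes and rematching the freed stubs restores the original model and affects only $O(c^{-4}N)$ edges. By the rank inequality, $d(\rho_p)$ changes by $O(c^{-4})$. Hence, without a condition on the degree tails, the breakdown criterion $\lim\sigma^2/c^2>0$ of [2] concerns the convergence of moments. It is compatible with convergence of the distribution function at the optimal rate.

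At $\theta=\theta_*$ and $\theta=2$ we have found the order of $\Delta(c)$ but not its prefactor. There the optimal degree fluctuations lose an atom, and the integrality of the degrees may affect the leading term. It would be interesting to resolve these two cases and to describe the crossover when $\theta$ approaches a threshold as $c$ grows.

## References

[1] A. Dembo, E. Lubetzky and Y. Zhang, *Empirical spectral distributions of sparse random graphs*, arXiv:1610.05186.

[2] F. L. Metz and J. D. Silva, *The spectral density of dense random networks and the breakdown of the Wigner semicircle law*, arXiv:2007.15155.

[3] G. J. Rodgers and A. J. Bray, *Density of states of a sparse random matrix*, Phys. Rev. B **37**, 3557 (1988).

[4] M. Bauer and O. Golinelli, *Random incidence matrices: moments of the spectral density*, J. Stat. Phys. **103**, 301 (2001).

[5] E.-M. Hainzl and É. de Panafieu, *Tree walks and the spectrum of random graphs*, arXiv:2405.08347.

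[6] N. Enriquez and L. Ménard, *Spectra of large diluted but bushy random graphs*, arXiv:1310.8216.

[7] L. Goldmakher, C. Khoury, S. J. Miller and K. Ninsuwan, *On the spectral distribution of large weighted random regular graphs*, arXiv:1306.6714.

[8] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, arXiv:0801.0155.

[9] C. Bordenave, *Spectrum of random graphs*, lecture notes (2016).

[10] F. Lehner, *Free cumulants and enumeration of connected partitions*, European J. Combin. **23**, 1025 (2002).

[11] F. Benaych-Georges and A. Knowles, *Lectures on the local semicircle law for Wigner matrices*, arXiv:1601.04055.

[12] J. O. Lee and K. Schnelli, *Local law and Tracy–Widom limit for sparse random matrices*, Probab. Theory Relat. Fields **171**, 543 (2018).

[13] Z. D. Bai, *Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices*, Ann. Probab. **21**, 625 (1993).
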